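# On the Cost of Retries in Disjoint-Access-Parallel Transactional Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Transactional memory (TM) recovers from a conflict by aborting a transaction and running it again. Suppose that transactions on disjoint data never contend in memory (*strict disjoint-access parallelism*, or strict DAP) and that updates commit when they run alone. It is known that a strictly serializable TM cannot then commit every read-only transaction wait-free at the first attempt. We ask how many attempts are needed.

We consider deterministic $n$-process TMs whose operations terminate wait-free. A read-only program of at most $m$ reads is retried until it commits, and its data set accumulates over its attempts. Under strict DAP and opacity, with arbitrary read-modify-write primitives, the optimal worst-case number of attempts lies between $\sum_{i\le n-4}\binom{m-1}{i}$ and $\sum_{i\le n-1}\binom{m-1}{i}$. For $n=m+3$ it is exactly $2^{m-1}$, whereas under strict serializability it lies between $2^{\Omega(\sqrt m)}$ and $2^{O(\sqrt{m\log m})}$. In this class, opacity is therefore super-polynomially more expensive than strict serializability.

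The same bounds hold under weak DAP if only read/write registers are used. In that setting, for $n^2\le m\le 2^n$, the optimum is $2^{\Theta(n\log m)}$ under opacity and $2^{\Theta(\sqrt{n\log m})}$ under strict serializability.

## 1 Introduction

A transactional memory lets a process group accesses to shared data items into a *transaction*, which either commits or aborts. *Strict serializability* requires the committed transactions to appear sequential, in an order consistent with real time. *Opacity* [12] extends this requirement to aborted transactions, so that no program ever runs on an inconsistent state.

No strictly serializable TM can promise that every transaction commits if it is retried often enough [8]. Kuznetsov and Ravi [17] therefore studied wait-freedom for read-only transactions alone. They proved that read-only transactions that are wait-free and never abort are incompatible with strict DAP, even if updates need only commit in the absence of concurrency. They asked which transactions can be given unconditional progress when all transactional operations terminate wait-free.

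An application, however, is rarely harmed by one abort. It needs its retry loop to end. If two attempts, or polynomially many, were always enough, the impossibility would matter little. In this paper we show that the retry loop of a read-only program can be made wait-free under strict DAP, and that its cost is very high.

We call a read-only program a *query*. It may choose each read according to the values it has seen, and it performs at most $m$ reads. Implementations are deterministic, their operations terminate wait-free, and updates commit when they run alone. For the purposes of DAP, the data set of a query consists of the items accessed in all its attempts. We consider two settings, each with a parameter $k$:

- **Setting S:** strict DAP, arbitrary read-modify-write primitives, and $k=n-4$.
- **Setting W:** weak DAP, read/write registers only, and $k=n-2$.

Let $\Phi(d,k)=\sum_{i=0}^{k}\binom di$. Logarithms are binary. We prove the following bounds on the worst-case number of attempts of a query.

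| | Lower bound (S and W) | Upper bound (strict DAP, registers) |
|---|---|---|
| Opacity | $\Phi(m-1,k)$ | $\Phi(m-1,n-1)$ |
| Strict serializability | $2^{\lfloor\sqrt{\min(k,\,m-1)}\rfloor}$ | $4nm\cdot 2^{2\sqrt{n\log(nm)}}$ |

In Setting W with $n^2\le m\le 2^n$, we improve the second lower bound to $2^{\Omega(\sqrt{n\log m})}$. This matches the upper bound up to a constant factor in the exponent.

First, the bounds give the exact cost of opacity when $n\ge m+3$, namely $2^{m-1}$ attempts. The hard query is a root-to-leaf search in a complete binary tree of $N=2^m-1$ items. With only $\log N+O(1)$ processes, this search can be forced to visit every leaf.

Second, they separate the two correctness conditions. A strictly serializable TM may feed uncommitted values to an attempt that it intends to abort, and so discover which items the query will need later. We show that this roughly takes the square root of the exponent. For fixed $n$, it reduces $\Omega(m^k)$ attempts to $O(m)$. We know of no earlier super-polynomial separation between opacity and strict serializability.

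Third, they separate primitives. With weak DAP *and* compare-and-swap, a standard technique gives a single attempt. Registers also suffice for wait-free queries, but at exponential cost under opacity.

The lower bounds use an adversary that keeps $k$ updates undecided and commits any of them on demand. In Setting W the undecided updates may communicate and help one another. Our adversary therefore maintains a family of executions that the query cannot tell apart. Its invariant is that an *odd* number of these executions commit all undecided updates.

**Roadmap.** Sections 2 and 3 give the model and the TM classes. Section 4 constructs the adversary, and Section 5 derives the lower bounds. Sections 6 and 7 present the two implementations. Section 8 discusses earlier work, and Section 9 lists open questions.

## 2 Model

We follow the model of [17] and add retries to it.

**TM interface.** There is an unlimited supply of data items, called *t-objects*, each with initial value $0$. A transaction invokes the *t-operations* $\mathit{read}(X)$, $\mathit{write}(X,v)$ and $\mathit{tryC}$, one at a time. Any of them may return *abort*, and $\mathit{tryC}$ otherwise returns *commit*. A transaction is identified by its process and a local sequence number.

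**Queries and jobs.** A *query* is a decision tree of finite depth. Every internal node is labeled by a t-object and has one child for each value, and no t-object is repeated along a path. A process runs a query as a sequence of read-only transactions, called *attempts*. An attempt starts at the root, reads the t-objects it meets, follows the responses, and invokes $\mathit{tryC}$ at a leaf. If it aborts, the next attempt begins. The query ends when an attempt commits.

The TM is told which transactions are attempts of the same query. It learns about a program only through the t-operations that the program invokes.

A transaction that is not an attempt is an *updater*. A *job* is a query or an updater, and each process runs one job at a time. The *data set* of a job in an execution consists of the t-objects that it has *accessed*, that is, on which it has invoked a t-operation.

**Implementations and executions.** There are $n\ge2$ asynchronous processes running deterministic algorithms. They apply atomic read-modify-write primitives, each to one *base object*. A primitive is *trivial* if it never changes the object. An *event*, or *step*, is an invocation, a response, or the application of a primitive.

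An *execution* is a sequence of events that the implementation can produce from the initial configuration. A job runs *solo* if no other job takes steps meanwhile. A configuration is *t-quiescent* if every job that has begun has ended. A transaction *precedes* another in real time if it commits or aborts before the other begins.

**Contention.** Two events *contend* if they apply primitives to the same base object and at least one primitive is nontrivial. Two jobs contend in an execution if some of their events do. They *concurrently contend* after an execution if their next events contend.

## 3 TM classes

**TM correctness.** A finite execution is *completed* by declaring each unfinished transaction aborted or, if it has invoked $\mathit{tryC}$, possibly committed. A total order of transactions is *legal* if every read that returns a value returns the transaction's own latest write to that t-object or, failing that, the latest value written by an earlier committed transaction (initially $0$).

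An implementation is *strictly serializable* if every finite execution has a completion whose committed transactions have a legal order that respects real time. It is *opaque* if such an order exists for all transactions of the completion.

**Definition 1 (The class $\mathcal{QWF}$).** A TM implementation $M$ is in $\mathcal{QWF}$ if it is strictly serializable and provides:

- *wait-free queries:* every query ends within a finite number of its own steps;
- *wait-free termination:* every t-operation returns, possibly with *abort*, within a finite number of its own steps;
- *sequential progress:* an updater that runs solo from a t-quiescent configuration is not aborted.

We write $A_M(m)$ for the supremum, over all executions, of the number of attempts of a query of depth at most $m$.

**Disjoint-access parallelism.** $M$ is *strict DAP* if two jobs contend in an execution only when their data sets intersect.

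The *conflict graph* of two jobs joins two t-objects whenever both lie in the data set of one of these jobs, or of a job concurrent with one of them. $M$ is *weak DAP* if two jobs concurrently contend only when their data sets intersect or are connected in this graph. Strict DAP implies weak DAP.

These are the definitions of [5, 17] with jobs in place of transactions. The change only relaxes them, so our lower bounds also hold under the usual definitions. Our algorithms do use the relaxation.

Throughout the lower bounds, $M\in\mathcal{QWF}$ belongs to Setting S or Setting W, and $k\ge0$ is the parameter of that setting. A *writer* of a set of t-objects is an updater that writes $1$ to each of them and then invokes $\mathit{tryC}$. These are the only updaters we use, and we treat any nonzero response to a read as $1$.

We begin with a form of the commutation lemma of [5, 17].

**Lemma 1.** *Let $E=E_1\cdot E_2$ be a finite execution of a weak DAP implementation in $\mathcal{QWF}$. Let $T$ be a writer that begins in $E_2$. Suppose that its process takes no other steps in $E_2$, and that no other job of $E$ accesses a t-object that $T$ is to write. Let $\rho$ be the events of $T$, and let $\sigma$ be the other events of $E_2$. Then:*

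*(a) every interleaving of $\rho$ and $\sigma$ extends $E_1$ to an execution that ends in the same configuration as $E$;*

*(b) $T$ is not aborted in $E$.*

*Proof.* (a) It suffices to show that no event of $\rho$ contends with an event of $\sigma$. Otherwise, choose contending events $e\in\rho$ and $f\in\sigma$ so that the later of the two is as early as possible. Let $\rho'$ and $\sigma'$ be the prefixes of $\rho$ and $\sigma$ before $e$ and $f$. They do not contend with each other, so $E_1\cdot\rho'\cdot\sigma'$ is an execution. After it, $T$ concurrently contends with another job. But the data set of $T$ is disjoint from all others, which contradicts weak DAP.

(b) By (a), $E_1\cdot\sigma\cdot\rho$ is an execution. We extend $E_1\cdot\sigma$ by a fragment $\gamma$ that ends all unfinished jobs and adds nothing to their data sets. Each updater finishes its pending t-operation and, if necessary, invokes $\mathit{tryC}$. In each query we replace by leaves all nodes whose reads have never been invoked, and run the query to its end. The TM does not see the programs, so these changes do not affect $E_1\cdot\sigma$.

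Let $\hat\rho$ be the solo run of $T$ after $E_1\cdot\sigma\cdot\gamma$. It commits, by sequential progress and wait-free termination. By (a), $E_1\cdot\sigma\cdot\hat\rho$ is an execution. By determinism, $\rho$ is a prefix of $\hat\rho$. ∎

## 4 Commits on demand

In this section we show that an adversary can keep $k$ writers undecided and commit any of them when it chooses.

Fix a query $Q$ run by process $p_0$, and reserve another process $p_1$. The adversary makes *moves*, and a *play* is a sequence of moves. A t-object of the tree of $Q$ is *fresh* if no move has named it and no access of $Q$ to it has been reported. The moves are:

- $\mathsf{step}$ advances $Q$ and reports the invocation or response that $Q$ performs, if any.
- $\mathsf{arm}(X)$ makes a fresh $X$ *armed*. At most $k$ t-objects may be armed at a time.
- $\mathsf{fire}(X)$ changes $X$ from armed to *fired*.
- $\mathsf{disarm}(X)$ changes $X$ from armed to *disarmed*. This move is available only in Setting W.
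- $\mathsf{set}(Y)$ makes a fresh $Y$ *set*.

**Lemma 2.** *The moves can be answered so that every finite play has a* realization*, an execution of $M$ with properties (P1)–(P3), and so that (P4) holds.*

- **(P1)** *The invocations and responses of $Q$ are the reported ones. Each t-object of its tree is accessed only by $Q$ and by at most one writer.*
- **(P2)** *For each move $\mathsf{fire}(X)$ or $\mathsf{set}(X)$, a writer of $X$ commits before all events reported after the move. For $\mathsf{set}(X)$, this writer writes only $X$, is run by $p_1$, and begins after all earlier reported events and after the commits of all earlier fired writers. Process $p_1$ runs nothing else.*
- **(P3)** *If $X$ is neither fired nor set, then no committed attempt of $Q$ has read $1$ from $X$. If $M$ is opaque, then no attempt of $Q$ has.*
- **(P4)** *If from some point on all moves are $\mathsf{step}$, then $Q$ eventually ends.*

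The realization of a longer play need not extend that of a shorter one.

### 4.1 Proof in Setting S

Here we build a single execution. We reserve two more processes, $p_2$ and $p_3$, which leaves $k=n-4$ processes for the armed t-objects. Process $p_3$ takes no steps in any realization, so its state never changes.

A $\mathsf{step}$ appends the next event of $Q$. For $\mathsf{set}(Y)$, process $p_1$ runs a writer of $Y$ solo, and it commits by Lemma 1(b).

**Arming.** Let $E_1$ be the current execution. Choose unused t-objects $Z$ and $Z'$ outside the tree. Let $U$ be a writer of $\{X,Z,Z'\}$ on an idle unreserved process. Its solo run after $E_1$ commits, by Lemma 1(b).

After each prefix of this run, consider the solo run by $p_3$ of the query that reads only $Z$. Its committed attempt reads $0$ after the empty prefix and $1$ after the whole run. So there are consecutive prefixes $\pi$ and $\pi\cdot e$ for which the committed attempts of the corresponding runs $\beta_0$ and $\beta_1$ read $0$ and $1$. Since $\beta_0\ne\beta_1$, the event $e$ applies a nontrivial primitive to a base object $b$ that is accessed in $\beta_0$. The move $\mathsf{arm}(X)$ appends $\pi$ and suspends $U$.

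Let $E=E_1\cdot\pi\cdot E_2$ be any later realization in which $X$ is still armed. We show that
$$E\cdot\beta_0\quad\text{and}\quad E\cdot e\cdot\beta_1\quad\text{are executions of } M.\tag{1}$$
No job that takes steps in $E_2$ accesses $Z$. By strict DAP, the solo run of $p_3$ after $E$ accesses no base object modified in $E_2$. Hence this run equals $\beta_0$, and in particular $E_2$ does not modify $b$. So $e$ has the same response and effect after $E$ as after $E_1\cdot\pi$. The solo run of $p_3$ after $E\cdot e$ also accesses nothing modified in $E_2$, and hence equals $\beta_1$. This proves (1).

**Firing.** The move $\mathsf{fire}(X)$ appends $e$, then a solo run $\gamma$ by $p_2$ of the query that reads only $Z'$, and then the rest of $U$, run solo. We show that $U$ commits.

Suppose that $p_2$ instead ran its query after $E\cdot e\cdot\beta_1$. The committed attempt of $\beta_1$ read a value written by $U$ and precedes this query. So the committed attempt of $p_2$ would read $1$. By strict DAP this run of $p_2$ does not contend with $\beta_1$, and therefore it equals $\gamma$. Thus a committed attempt in $\gamma$ reads a value written by $U$, and $U$ cannot abort.

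**The properties.** (P1), (P2) and (P4) are immediate, as is (P3) for t-objects that have no writer. Suppose that an attempt $T$ has read $1$ from an armed $X$, and that either $T$ has committed or $M$ is opaque. Make $\mathsf{step}$ moves until $T$ has ended, and append $\beta_0$, as (1) permits. In any serialization $U$ commits and comes before $T$, and $T$ comes before the committed attempt of $\beta_0$. But that attempt reads $0$ from $Z$, a contradiction. ∎

### 4.2 Proof in Setting W

Under weak DAP, the query may interfere with a suspended writer, and writers connected through the query may interfere with one another. We handle this by counting executions.

**Block executions.** Multi-writer registers have a wait-free linearizable implementation from single-writer registers [22]. We substitute it for every base object, and run the resulting algorithm in the immediate snapshot form of [7, 21].

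Each process owns a cell. In an *action*, it writes its entire past to its cell, together with its next step if that step is a write. It then obtains a *view*, the contents of all cells. Each action simulates one step: an invocation, a response, a write, or a read, which is answered from the view.

A *block execution* is a sequence of nonempty sets of processes, called *blocks*. Every process of a block performs one action, and all writes of the block precede all its views. Thus an action sees exactly the writes of its own and earlier blocks. Its view is published only by the next action of the same process. By linearizing the simulated registers, we obtain from a block execution an execution of $M$ whose invocations and responses occur in the order of their blocks.

**Scenes.** A *scene* $S$ specifies for each process its jobs and a finite initial sequence of *fixed* actions with prescribed views. It may also give a process one *free task*, to be performed after its fixed actions. A free task is either a single action of $Q$, or a writer that runs until it commits or aborts.

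An *execution of $S$* is a block execution that consists of exactly the fixed actions, with the prescribed views, and complete runs of the free tasks. By wait-free termination and König's lemma, a scene has finitely many executions.

We write $S-F$ for the scene obtained by deleting the free task $F$. It has no executions if a prescribed view contains an action of $F$.

**Claim 3.** *Let $F$ be the free task of process $p$ in $S$, and fix a condition on the views of the other processes. The numbers of executions of $S$ and of $S-F$ that satisfy the condition have the same parity.*

*Proof.* Call an action of $F$ *seen* if another process acts in the same block or a later one. An execution of $S$ in which no action of $F$ is seen consists of an execution of $S-F$ followed by a solo run of $F$. Every execution of $S-F$ has exactly one such extension.

We pair up the remaining executions of $S$. Let $B$ be the block that contains the last seen action of $F$. All later actions of $F$ form singleton blocks at the very end. Delete them, and modify $B$ as follows.

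- If $B\ne\{p\}$, split $B$ into $\{p\}$ followed by $B\setminus\{p\}$.
- If $B=\{p\}$, then the next block exists and does not contain $p$. Merge the two blocks.

Finally, if $F$ is unfinished, let $p$ finish it solo at the end.

The action of $p$ in $B$ writes the same contents as before, and the same actions of other processes see this write. So all views of other processes, and all earlier views of $p$, are unchanged. The result is a different execution of $S$ with the same last seen action of $F$. Applying the operation again restores the original execution. Paired executions either both satisfy the condition or both violate it. ∎

Let $N(S)$ be the number of executions of $S$ in which all free writers commit. Between moves we maintain a scene $S$ whose free tasks are the writers of the armed t-objects, one writer for each, with the invariant
$$N(S)\text{ is odd.}$$
The realization is obtained from any execution counted by $N(S)$. The empty scene has one execution, so the invariant holds initially.

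**The move $\mathsf{step}$.** Add the next action of $Q$ as a free task. By Claim 3, $N$ remains odd. Partition the counted executions by the view of this action. Choose a view whose class has odd size, and fix the action with that view.

**The move $\mathsf{arm}(X)$.** Among the $k=n-2$ unreserved processes, choose one that has no free task. Give it a writer $U$ of $X$ as a free task. By Claim 3, the number of executions in which the *other* free writers commit is odd. No other job accesses $X$ in these executions, so $U$ commits in all of them by Lemma 1(b). Hence $N$ is odd.

**The move $\mathsf{fire}(X)$.** Partition the counted executions by the sequence of views of the writer of $X$. Choose a class of odd size, and fix the writer's actions with those views. The writer commits in them.

**The move $\mathsf{disarm}(X)$.** Let $U$ be the writer of $X$. Let $N'$ be the number of executions of $S$ in which $U$ aborts and the other free writers commit. Claim 3 gives
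$$N(S)+N'\equiv N(S-U)\pmod 2,$$
so $N(S-U)$ or $N'$ is odd. In the first case, pass to the scene $S-U$. In the second, fix a sequence of views of $U$ that is shared by an odd number of the executions counted by $N'$.

**The move $\mathsf{set}(Y)$.** Proceed as for $\mathsf{arm}(Y)$, but on process $p_1$, and then as for $\mathsf{fire}(Y)$.

**The properties.** (P1) holds by construction. When a task is added, no prescribed view contains its actions. So these actions lie in strictly later blocks than all actions fixed so far, which gives (P2).

For (P3), disarm $X$ if it is armed. This does not change the reported events. In the resulting realization, $X$ has no writer or its writer has aborted, and (P3) follows from strict serializability or opacity.

For (P4), consider all block executions of the finitely many jobs introduced so far. They form a finitely branching tree, which has no infinite branch because all these jobs are wait-free. So the number of actions of $Q$ is bounded. ∎

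## 5 Lower bounds on the number of attempts

The adversary lets an attempt run until its last read and then changes a value that the attempt has already read. This diverts the query into an unexplored part of its tree, where writers can be armed again.

**Lemma 4.** *Let $g,D\ge1$ and $0\le\kappa\le D$. Assume either that (i) $gD\le k$, or that (ii) $g\kappa\le k$ and, in Setting S, $g=1$. Then*
$$A_M(gD+1)\ \ge\ \min\{2^g,\ \Phi(D,\kappa)\}.$$
*If moreover $M$ is opaque and $g=1$, then $A_M(D+1)\ge\Phi(D,\kappa)$.*

*Proof.* **The query.** Consider words of length at most $D$ over the alphabet $\{0,1\}^g$. Each word of length less than $D$ has a *group* of $g$ t-objects. Each word of length $D$ has one t-object, its *sentinel*. All these t-objects are distinct.

An attempt of $Q$ starts at the empty word. At a word $u$ of length less than $D$, it reads the group of $u$, obtains a letter $a$, and thereby *enters* the child $ua$. At a word of length $D$, it reads the sentinel and invokes $\mathit{tryC}$. The depth of $Q$ is $gD+1$.

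The *true value* of a t-object in a group is $1$ if it is fired and $0$ otherwise. Following the true values from the empty word defines the *current path*. It consists of $D$ groups and ends at the *current word*. A *hit* occurs when an attempt enters the current word.

**The strategy.** The adversary keeps a string $x\in\{0,1\}^D$ with at most $\kappa$ ones and maintains three invariants:

- If $x_i=1$, then the entire $i$-th group of the current path is armed.
- All armed t-objects are on the current path. In case (ii), they all lie in groups with $x_i=1$.
- The sentinel of the current word is fresh.

In both cases, at most $k$ t-objects are armed.

Initially $x=1^\kappa0^{D-\kappa}$, and the adversary arms the first $\kappa$ groups of the current path. It then makes $\mathsf{step}$ moves until a hit occurs.

At a hit, it stops if $x=0^D$. Otherwise, let $i$ be the last index with $x_i=1$, and let $u$ be the word that owns the $i$-th group of the current path. The adversary also stops if all children of $u$ have been entered. Otherwise it picks a child $ub$ that has not been entered. The running attempt has entered $u0^g$, so $b\ne0^g$. Before this attempt invokes the read of its sentinel $Y$, the adversary does the following.

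1. It fires the t-objects of the group of $u$ at which $b$ is $1$. In Setting W it disarms the rest of this group. It also fires all armed t-objects in deeper groups of the old current path.
2. It performs $\mathsf{set}(Y)$.
3. It replaces $x$ by its lexicographic predecessor among the strings with at most $\kappa$ ones. The new string agrees with the old one before position $i$ and has $0$ at position $i$. For each $j>i$ with $x_j=1$, it arms the $j$-th group of the new current path.

It then resumes its $\mathsf{step}$ moves. The word $ub$ had never been entered and had never been on the current path. So all t-objects at or below it were fresh. Hence these moves are legal and restore the invariants.

**No attempt commits before the adversary stops.** Suppose that an attempt $T$ commits, and let $E$ be the realization of the play at that point.

Assume first that $T$ caused no hit. Then the true values did not change during $T$, and $T$ read some t-object $X$ of a group differently from its true value. If $T$ read $1$, this contradicts (P3). If $T$ read $0$, then by (P2) the writer of $X$ committed before $T$ began, which contradicts strict serializability.

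Assume now that $T$ caused a hit. Then $T$ read $0$ from some $X$ that was fired at this hit. Let $U$ be the writer of $X$, and let $V$ be the writer of the sentinel $Y$ of $T$. Let $E_1$ be the prefix of $E$ before $T$ begins, and let $E_1\cdot E_2$ be the prefix that ends when $V$ commits.

By (P1) and (P2), Lemma 1(a) applies to $V$ in $E_1\cdot E_2$. We can therefore move all of $V$ to just before the first event of $T$, and keep the other events of $E$ unchanged. In the resulting execution $V$ precedes $T$ and both commit, so $T$ reads $1$ from $Y$. Hence $T$ also reads $1$ from $Y$ in $E$.

In a serialization of $E$, then, $V$ comes before $T$. Also $T$ comes before $U$, because $T$ read $0$ from $X$. Finally, $U$ comes before $V$, because it precedes $V$ in real time by (P2). This cycle is a contradiction.

**Counting.** By (P4), hits keep occurring until the adversary stops. If it stops at $x=0^D$, there has been one hit for each of the $\Phi(D,\kappa)$ strings, and each hit belongs to a different attempt. Otherwise all $2^g$ children of some word $u$ have been entered, each by a different attempt.

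If $M$ is opaque and $g=1$, the second case cannot occur. Entering $u1$ would require reading $1$ from an armed t-object, contrary to (P3). ∎

**Theorem 5.** *Let $M\in\mathcal{QWF}$ be opaque, and let $m\ge1$. If $M$ is strict DAP and $n\ge4$, then $A_M(m)\ge\Phi(m-1,n-4)$. If $M$ is weak DAP and uses only read/write registers, then $A_M(m)\ge\Phi(m-1,n-2)$.*

*Proof.* The case $m=1$ is trivial. Otherwise apply case (ii) of Lemma 4 with $g=1$, $D=m-1$ and $\kappa=\min(k,D)$. ∎

**Theorem 6.** *Every $M\in\mathcal{QWF}$ in Setting S or W satisfies $A_M(m)\ge2^{\lfloor\sqrt{\min(k,\,m-1)}\rfloor}$. In Setting W with $n^2\le m\le2^n$, it satisfies $A_M(m)\ge2^{\Omega(\sqrt{n\log m})}$.*

*Proof.* Let $L=\lfloor\sqrt{\min(k,m-1)}\rfloor$. The first bound is trivial if $L=0$. Otherwise apply case (i) of Lemma 4 with $g=D=\kappa=L$, and note that $\Phi(L,L)=2^L$.

For the second bound we may assume that $n$ is large. Put
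$$g=\left\lceil\tfrac12\sqrt{k\log m}\right\rceil,\qquad \kappa=\lfloor k/g\rfloor,\qquad D=\lfloor(m-1)/g\rfloor.$$
Since $\log m\le n$, we have $g\le k$, and so $\kappa\ge k/(2g)$. Since $\sqrt m\ge k+2$, we have $D/\kappa\ge(m-1-g)/k\ge\sqrt m$. Therefore
$$\Phi(D,\kappa)\ \ge\ (D/\kappa)^\kappa\ \ge\ 2^{(k\log m)/(4g)}.$$
Both $g$ and $(k\log m)/(4g)$ are $\Omega(\sqrt{n\log m})$, and case (ii) of Lemma 4 applies. ∎

## 6 An almost optimal opaque implementation

In this section we match Theorem 5 up to an additive constant in $n$. A reader raises a flag on each t-object that it reads, and a query keeps its flags across attempts. Once the flag is raised, at most one updater can still change the t-object.

Each updater $U$ has a register $\mathit{status}[U]$. It is initially *live*, and $U$ sets it once, to *committed* or *aborted*. Each t-object $X$ has flags $r[X][p]$ and $w[X][p]$ for every process $p$, all initially down. It also has a register $\mathit{rec}[X]$ holding a triple $(\mathit{old},\mathit{new},U)$. The initial triple is $(0,0,U_0)$, where $U_0$ is a fictitious committed updater.

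The *state* of $X$ is $\mathit{new}$ if the updater named in $\mathit{rec}[X]$ has status *committed*, and $\mathit{old}$ otherwise.

Writes are buffered locally. A read of a t-object that the same transaction has already accessed is answered locally. The remaining code for process $p$ is as follows.

```
open(X):   if this job has not yet opened X:
               raise r[X][p];  (old_X, new_X, U_X) := rec[X]

validate:  for each X read earlier by this transaction:
               abort if status[U_X] is committed, but was not when X was read

read(X):   open(X)
           v := new_X if status[U_X] = committed, else old_X          (*)
           validate;  return v

tryC of an attempt:  commit

tryC of an updater T:
  1  raise w[X][p] for each X written by T
  2  abort if w[X][q] is raised for some q != p and some X accessed by T
  3  validate
  4  for each X written by T:  rec[X] := (state of X, value written, T)
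  5  abort if r[X][q] is raised for some q != p and some X written by T
  6  status[T] := committed
```

An updater that aborts sets its status to *aborted*. A job lowers its flags just before its final response. An aborted attempt keeps all flags and all copied triples.

**Lemma 7.** *(a) The state of $X$ changes only when an updater that writes $X$ executes line 6. After that line, the state is the value this updater wrote.*

*(b) From the time a job copies $\mathit{rec}[X]$ in $\mathit{open}(X)$ until it executes line 6 or starts lowering its flags, the state of $X$ is $\mathit{new}_X$ if $U_X$ has status* committed*, and $\mathit{old}_X$ otherwise.*

*Proof.* Two updaters that write $X$ cannot both be past line 2 with their $w$-flags on $X$ raised, since the later one to raise its flag would have seen the other's. So when $T$ reaches line 4, the updater named in $\mathit{rec}[X]$ has its final status. Nobody else writes $\mathit{rec}[X]$ until $T$ lowers its flag. Thus line 4 preserves the state, and $\mathit{rec}[X]$ still names $T$ at line 6. This proves (a).

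Statement (b) is true at the time of the copy. Updaters that wrote $\mathit{rec}[X]$ before $U_X$ already have their final status. Any other job that writes $\mathit{rec}[X]$ after the copy checks the reader's flag in line 5, so it cannot execute line 6 while that flag is raised. By (a), only $U_X$ can change the state. ∎

**Theorem 8.** *There is an opaque, strict DAP implementation $M\in\mathcal{QWF}$ that uses only read/write registers and satisfies $A_M(m)\le\Phi(m-1,n-1)$ for all $m\ge1$.*

*Proof.* **Parallelism and progress.** The registers of $X$ are accessed only by jobs that access $X$. The register $\mathit{status}[U]$ is written only by $U$ and, for $U\ne U_0$, is read only by jobs that share a t-object with $U$. So $M$ is strict DAP.

No t-operation waits. An updater aborts only if it shares a t-object with a concurrent job and one of the two writes it. This gives wait-free termination and sequential progress.

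**Opacity.** Regard an updater as committed once it has executed line 6, and serialize it at that line. Serialize every other transaction at line (∗) of its last successful nonlocal read, or at its first event if it has no such read. These points respect real time. By Lemma 7(a), it suffices to show that the nonlocal reads of each transaction return the states at its point.

For a transaction serialized at line (∗), this follows from Lemma 7(b) and the validation that comes next.

Now let $T$ be a committed updater that read $X$. The updater $U_X$ raised its $w$-flag before $T$ copied $\mathit{rec}[X]$. Since $T$ passed line 2, either it later saw this flag down, or $U_X$ had ended before $T$ began. So the status of $U_X$ was final before line 3. By that validation and Lemma 7(b), the value that $T$ read is still the state of $X$ just before line 6.

**Attempts.** Consider an aborted attempt that reads $X_1,X_2,\dots$. Since it aborts, there is some $i\le m-1$ such that $U_{X_i}$ executes line 6 after line (∗) of the $i$-th read and before the abort. Take the first such execution of line 6, and let $C$ be the configuration just before it. Let $c$ be the least index for which $U_{X_c}$ is the updater concerned.

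The values read from $X_1,\dots,X_c$ are their states in $C$. So $X_1,\dots,X_c$ is an initial segment of the path that the states in $C$ determine in the tree of the query.

Define $x\in\{0,1\}^{m-1}$ by setting $x_j=1$ exactly when $j\le c$, the updater $U_{X_j}$ is live in $C$, and it differs from $U_{X_1},\dots,U_{X_{j-1}}$. Then $x_c=1$. The string $x$ has at most $n-1$ ones, because these live updaters occupy distinct processes other than that of the query.

Let $C'$, $c'$ and $x'$ be defined in the same way for a later aborted attempt of the same query. Let $i\le c$ be least such that $U_{X_i}$ is live in $C$ but not in $C'$. This index exists because $c$ qualifies, and its minimality gives $x_i=1$.

For $j<i$, the status of $U_{X_j}$ is the same in $C$ and $C'$. By Lemma 7(b), so is the state of $X_j$. Hence the two attempts read the same first $\min(i,c')$ t-objects. It follows that $x'_j\le x_j$ for all $j<i$ and that $x'_i=0$. So $x'$ is lexicographically smaller than $x$.

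Distinct aborted attempts thus have distinct nonzero strings with at most $n-1$ ones. There are at most $\Phi(m-1,n-1)-1$ aborted attempts, and in particular queries are wait-free. ∎

**Remark.** The lower bounds fail if we allow both weak DAP and compare-and-swap, as the technique of [14] shows. Make every status change a compare-and-swap from *live*, and let an updater abort if line 6 fails. Let $\mathit{open}(X)$ try to abort $U_X$ if it finds $U_X$ live. Lemma 7 and opacity are unaffected. The status of $U_X$ is now final once $X$ is open, so every query commits at its first attempt. The only new contention is on $\mathit{status}[U]$, between jobs that each share a t-object with $U$ and one of which is concurrent with $U$. Weak DAP permits this.

## 7 On the power of dirty reads

We now give up opacity for the attempts of queries. The TM will answer reads as if certain live updaters had committed, and so open t-objects before it needs them. There are too many subsets of live updaters to try them all. We therefore use a recursion that reduces the number of relevant live updaters to fewer than a parameter $s$.

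**Theorem 9.** *For all integers $m,s\ge1$, there is a strict DAP implementation $M\in\mathcal{QWF}$ that uses only read/write registers and satisfies*
$$A_M(m)\ \le\ 2^{s+1}(nm)^{\lceil n/s\rceil}.$$
*Suitable choices of $s$ give $A_M(m)\le4nm\cdot2^{2\sqrt{n\log(nm)}}$ and $A_M(m)\le 2^{n+1}nm$, respectively.*

*Proof.* Updaters, flags and $\mathit{open}$ are as in Section 6, so Lemma 7 still holds. We change only how the attempts of a query are answered.

An updater is *known* to the query if it is $U_X$ for some opened $X$. A *scan* reads the statuses of all known updaters until two consecutive passes agree, as in [1]. Each status changes at most once. So a scan terminates and returns the statuses at a single instant.

For a set $G$ of known updaters, $\mathit{try}(G)$ serves one attempt as follows.

- It begins with a scan.
- On $\mathit{read}(X)$, it opens $X$. It returns $\mathit{new}_X$ if $U_X$ belongs to $G$ or was committed in the scan, and $\mathit{old}_X$ otherwise.
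- On $\mathit{tryC}$, it commits if $G=\emptyset$ and the attempt opened no new t-object. Otherwise it aborts.

By Lemma 7(b), a committed attempt returns the states at the instant of its scan, and we serialize it there. Strict serializability, strict DAP and the progress of updaters follow as in Theorem 8.

The query is served by the call $\mathit{thin}(-1)$, which is abandoned as soon as an attempt commits. The code between calls of $\mathit{try}$ runs inside the first t-operation of the next attempt.

```
thin(j):
  if j >= n-1: return
  K := the known updaters
  loop:
      A := the members of K that are live in a new scan
      if |A| <= j: return
      repeat m times:
          K' := the known updaters
          thin(j+s)
          B := the members of K' that are live in a new scan
          if A is not a subset of B: start the next iteration of the loop
          for each subset G of B \ A: try(G)
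      try(empty set)
```

When $\mathit{thin}(j)$ returns, at most $j$ of the updaters known at its call are live. For $j\ge n-1$ this holds because there are only $n-1$ other processes. So whenever subsets are enumerated, we have $|B|\le j+s$, $A\subseteq B$ and $|A|\ge j+1$. There are then at most $2^{s-1}$ subsets.

**Claim 10.** *Let the query have depth at most $m$. If an iteration of the loop ends without returning and without a commit, then some member of $A$ is no longer live.*

*Proof.* This is clear if the iteration is cut short. Otherwise, let $t$ be the instant of the scan in its final call $\mathit{try}(\emptyset)$. Suppose that all members of $A$ are live at $t$. Let $X_1,\dots,X_h$, where $h\le m$, be the path determined by the states at $t$.

We show by induction on $d\le h$ that $X_1,\dots,X_d$ are open after repetition $d$. At the start of this repetition $X_1,\dots,X_{d-1}$ are open, so their updaters belong to $K'$. Let $G$ consist of the members of $B$ that are committed at $t$. Then $G\subseteq B\setminus A$, and so $\mathit{try}(G)$ is called.

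Let $i<d$. If $U_{X_i}$ belongs to $G$ or is committed in the scan of $\mathit{try}(G)$, then it is committed at $t$. Conversely, suppose that it is committed at $t$ but not in that scan. Then it was live in the earlier scan that defined $B$, and so it belongs to $G$. By Lemma 7(b), $\mathit{try}(G)$ therefore returns the state of $X_i$ at $t$. Its attempt follows the path to $X_d$ and opens it, which completes the induction.

The final call $\mathit{try}(\emptyset)$ thus reads $X_1,\dots,X_h$, opens nothing new, and commits. This is a contradiction. ∎

The size of $A$ is at most $n-1$ in the first iteration and decreases from each iteration to the next. So at most $n$ iterations of a call make attempts. Let $c_j$ be the largest number of attempts made within a call of $\mathit{thin}(j)$. Then $c_j=0$ for $j\ge n-1$, and otherwise
$$c_j\ \le\ n\bigl(m(c_{j+s}+2^{s-1})+1\bigr)\ \le\ nm\,(c_{j+s}+2^s).$$
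With $\ell=\lceil n/s\rceil$, this gives
$$c_{-1}\ \le\ 2^s\sum_{i=1}^{\ell}(nm)^i\ \le\ 2^{s+1}(nm)^\ell.$$
The call $\mathit{thin}(-1)$ cannot return, so a query of depth at most $m$ commits within this many attempts.

A query that has aborted this many times must be deeper than $m$. From then on we serve it as in Section 6, so all queries are wait-free.

The two particular bounds follow by taking $s=\lceil\sqrt{n\log(nm)}\rceil$ and $s=n$. ∎

Theorems 5, 6, 8 and 9 together give the following.

**Corollary 11.** *In Setting S or W, let $\mathrm{Op}(n,m)$ be the least value of $A_M(m)$ over the opaque implementations in $\mathcal{QWF}$, and let $\mathrm{Ser}(n,m)$ be the least value over all implementations in $\mathcal{QWF}$.*

1. *If $n\ge m+3$, then $\mathrm{Op}(n,m)=2^{m-1}$.*
2. *If $n=m+3$, then $2^{\lfloor\sqrt{m-1}\rfloor}\le\mathrm{Ser}(n,m)\le2^{O(\sqrt{m\log m})}$.*
3. *For fixed $n\ge4$, $\mathrm{Op}(n,m)=\Omega(m^k)$ and $\mathrm{Ser}(n,m)=O(m)$.*
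4. *In Setting W with $n^2\le m\le2^n$, $\mathrm{Op}(n,m)=2^{\Theta(n\log m)}$ and $\mathrm{Ser}(n,m)=2^{\Theta(\sqrt{n\log m})}$.*

## 8 Related work

The closest result is the impossibility of strict DAP with wait-free read-only transactions, due to Kuznetsov and Ravi [17]. It rules out a single attempt and, unlike our bounds, does not require updaters to terminate under contention. Two ingredients of our proofs come from it: suspending a writer just before the step that makes it visible, and moving a disjoint writer across a reader to create a real-time cycle. We add the reuse of suspended writers, the counting of attempts, the parity adversary and the matching algorithms.

DAP originates with Israeli and Rappoport [15]. Guerraoui and Kapałka [13] showed that obstruction-free TMs cannot be strict DAP, and Bushkov *et al.* [9] extended this to much weaker consistency conditions. Attiya, Hillel and Milani [5] showed that wait-free read-only transactions must write to memory under DAP. Perelman, Fan and Keidar [20], Attiya and Hillel [4], and Peluso *et al.* [19] studied further combinations of DAP with read-only transactions that never abort. These results do not quantify the cost of retries. Multiverse [10] is a recent TM aimed at long read-only transactions in practice.

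Ellen *et al.* [11] proved that a universal construction cannot be both wait-free and DAP if operations may access unboundedly many items. They gave such a construction for bounded operations, using strong primitives and letting processes execute one another's code. Our queries have bounded depth, and the TM interface gives no access to their code. Partial snapshots [3] differ from queries in that the items to be read are given in advance.

The cost of opacity has been studied through read validation. Guerraoui and Kapałka [12] proved a linear lower bound per operation for progressive single-version TMs with invisible reads. Kuznetsov and Ravi [18] proved a quadratic lower bound per transaction under weak DAP and weakly invisible reads. Those bounds are polynomial. Ours place no restriction on the visibility of reads or on the number of versions.

Immediate snapshot executions are due to Borowsky and Gafni [7] and to Saks and Zaharoglou [21]. The pairing in Claim 3 is the one behind the pseudomanifold property of Attiya and Rajsbaum [6]. Attiya and Castañeda [2] used it in a counting proof that set agreement is impossible. Here it preserves an invariant during an adaptive play in which writers are repeatedly added and removed.

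Our algorithms use the old-value/new-value records and status words of DSTM [14], and flag-based try-locks similar to those in [16].

## 9 Concluding remarks

Retries make wait-free queries compatible with strict DAP, even from registers. When operations must terminate wait-free and $n\ge m+3$, the price under opacity is exactly $2^{m-1}$ attempts. Dirty reads reduce the exponent to about its square root when $n=m+3$, but cannot make the cost polynomial. The same holds under weak DAP if only registers are available.

Several questions remain. The bounds for opacity differ by an additive constant in $n$, and those in Corollary 11(2) differ by a factor $\sqrt{\log m}$ in the exponent. Under weak DAP we have treated registers and compare-and-swap, but not intermediate primitives such as fetch-and-add. Finally, our lower bounds are for deterministic implementations. We do not know how much randomization helps against an oblivious adversary.

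## References

1. Y. Afek, H. Attiya, D. Dolev, E. Gafni, M. Merritt, and N. Shavit. Atomic snapshots of shared memory. *J. ACM*, 40(4), 1993.
2. H. Attiya and A. Castañeda. A non-topological proof for the impossibility of $k$-set agreement. *Theoretical Computer Science*, 512, 2013.
3. H. Attiya, R. Guerraoui, and E. Ruppert. Partial snapshot objects. In *SPAA*, 2008.
4. H. Attiya and E. Hillel. A single-version STM that is multi-versioned permissive. *Theory of Computing Systems*, 51(4), 2012.
5. H. Attiya, E. Hillel, and A. Milani. Inherent limitations on disjoint-access parallel implementations of transactional memory. *Theory of Computing Systems*, 49(4), 2011.
6. H. Attiya and S. Rajsbaum. The combinatorial structure of wait-free solvable tasks. *SIAM J. Computing*, 31(4), 2002.
7. E. Borowsky and E. Gafni. Generalized FLP impossibility result for $t$-resilient asynchronous computations. In *STOC*, 1993.
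8. V. Bushkov, R. Guerraoui, and M. Kapałka. On the liveness of transactional memory. In *PODC*, 2012.
9. V. Bushkov, D. Dziuma, P. Fatourou, and R. Guerraoui. The PCL theorem: Transactions cannot be parallel, consistent and live. In *SPAA*, 2014.
10. G. Coccimiglio, T. Brown, and S. Ravi. Multiverse: Transactional memory with dynamic multiversioning. arXiv:2601.09735, 2026.
11. F. Ellen, P. Fatourou, E. Kosmas, A. Milani, and C. Travers. Universal constructions that ensure disjoint-access parallelism and wait-freedom. In *PODC*, 2012.
12. R. Guerraoui and M. Kapałka. On the correctness of transactional memory. In *PPoPP*, 2008.
13. R. Guerraoui and M. Kapałka. On obstruction-free transactions. In *SPAA*, 2008.
14. M. Herlihy, V. Luchangco, M. Moir, and W. N. Scherer III. Software transactional memory for dynamic-sized data structures. In *PODC*, 2003.
15. A. Israeli and L. Rappoport. Disjoint-access-parallel implementations of strong shared memory primitives. In *PODC*, 1994.
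16. P. Kuznetsov and S. Ravi. On the cost of concurrency in transactional memory. arXiv:1103.1302, 2011.
17. P. Kuznetsov and S. Ravi. On partial wait-freedom in transactional memory. arXiv:1407.6876, 2014.
18. P. Kuznetsov and S. Ravi. Progressive transactional memory in time and space. arXiv:1502.04908, 2015.
19. S. Peluso, R. Palmieri, P. Romano, B. Ravindran, and F. Quaglia. Disjoint-access parallelism: Impossibility, possibility, and cost of transactional memory implementations. In *PODC*, 2015.
20. D. Perelman, R. Fan, and I. Keidar. On maintaining multiple versions in STM. In *PODC*, 2010.
21. M. Saks and F. Zaharoglou. Wait-free $k$-set agreement is impossible: The topology of public knowledge. *SIAM J. Computing*, 29(5), 2000.
22. P. Vitányi and B. Awerbuch. Atomic shared register access by asynchronous hardware. In *FOCS*, 1986.
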